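# The Price of Dropping the Projection Step: Learning Network Recourse from One Integer Solve per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning algorithms for two-stage stochastic programs with network recourse solve each sampled second-stage problem at one feasible integer point, and retain only its value and marginal costs. We bound what any such algorithm can achieve, even if its final decision is fractional. The first stage distributes a fleet over $n$ ports, and marginal costs lie in $[-1,1]$. For even $n$, unit port capacities and access to all optimal duals, the worst-case number of samples needed for an expected optimality gap $\varepsilon<1/72$ is $2^{\Theta(n)}/\varepsilon^2$. The projected subgradient method, which solves at fractional points, needs $O(n^2/\varepsilon^2)$. Our upper bound uses an unbiased estimate of the gradient at a fractional point, computed from the duals at one random integer point. If only the sections of the recourse function along the coordinate axes are observed, no algorithm converges on all four-port instances. If only values and right derivatives are observed, exponentially many samples are needed even on instances whose unique optimum is integer and is found by the projected method with polynomially many samples.

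**Keywords:** stochastic programming, network recourse, piecewise linear approximation, sample complexity, lower bounds

## 1. Introduction

A carrier must place its empty containers before it knows the demand, and afterwards solves a minimum-cost flow problem. A learning algorithm for this task proposes a placement, samples a scenario, solves the flow problem, and uses the dual prices to revise the placement. Approximations with integer breakpoints allow all proposals to be integer. This paper measures the information that is lost by keeping them so.

### 1.1 Motivation

Zhou, Cai and Zhuo [1], following [2], study two algorithms. ProSHLA combines piecewise linear learning with projected subgradient steps, which can leave the integer lattice. SHLA omits these steps. Theorem 3 of [1] asserts that SHLA with unit granularity converges for network recourse. The chapter also argues that its approach overcomes the curse of dimensionality.

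Integer iterates cannot converge to a fractional optimum, so the assertion needs a qualification. Several repairs look plausible. One could average the iterates, learn richer approximations, explore at random, or assume that the optimum is integer. To find out how far these repairs can go, we consider all algorithms that make one integer solve per sample, with unlimited memory and computation.

### 1.2 Literature review

We consider the problem

$$\min_{x\in X}F(x)=c^Tx+E_\omega[Q(x,\omega)],\qquad X=\Big\{x\in[0,K]^n:\sum_i x_i=m\Big\},\tag{1}$$

where $Q(x,\omega)$ is the cost of an optimal flow when port $i$ supplies $x_i$. Related work falls into three groups.

The first group concerns separable approximations. Cheung and Powell [3] prove convergence of SHAPE, whose strongly convex approximations produce fractional iterates. Powell, Ruszczyński and Topaloglu [4] prove convergence of slope learning for separable objectives with integer breakpoints, and report near-optimal results on nonseparable problems.

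The second group concerns complexity. Zhang, Zheng and Lavaei [5] minimize $L^\natural$-convex functions with polynomially many noisy evaluations at integer points. Network recourse belongs to the conjugate class of $M^\natural$-convex functions [6], and we show that its expectation behaves very differently. Basu, Jiang, Kerger and Molinaro [7] prove exponential oracle bounds for convex optimization with integer constraints. Those bounds persist when fractional queries are allowed, whereas (1) is an easy convex problem that becomes hard only through the location of the queries. Cheng, Zheng, Molinaro and Basu [8] obtain polynomial sample bounds for integer problems when each sample reveals its entire cost function. We know of no earlier lower bound separating integer from fractional solves for network recourse.

The third group supplies our tools. The signed cone decomposition of a polytope is due to Varchenko [9] and Lawrence [10], and we derive it from Brion's formula [11]. Fink and Speyer [12] used such decompositions for matroid polytopes. Hiding a truncation or an asymmetry from typical queries is a familiar device in submodular optimization [13, 14]. Our Lemma 5 rests on the derivative formula for box splines [15].

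### 1.3 Contributions

All lower bounds concern algorithms that make one feasible integer solve per sample and do not see the scenario data.

1. With all optimal duals available, $K=1$ and $n$ even, the sample complexity for small $\varepsilon$ lies between $2^{n/2}/\varepsilon^2$ and $16^n/\varepsilon^2$, up to polynomial factors in $n$. Even a gap of a small constant times $n$ requires exponentially many samples.

2. Convergence without fractional solves is nevertheless possible. One dual vector per sample suffices if the algorithm controls the tie-breaking among optimal duals.

3. With separable information alone, no algorithm converges on all instances with four ports. Four is the smallest number for which this happens.

4. With values and right derivatives, assuming a unique integer optimum does not remove the exponential separation from the projected method.

Section 2 proves the first two statements. Sections 3 and 4 prove the other two, and Section 5 concludes.

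## 2. Description and convergence analysis of integer algorithms

### 2.1 Description of integer algorithms

We write $x(S)=\sum_{i\in S}x_i$, $t^+=\max(t,0)$, and $\Delta(x)=F(x)-\min_XF$.

A finite function $f$ on $\mathbb R^n$ is a *network function* if, up to an additive constant, it is the optimal cost of a flow problem of the following kind. Port $i$ supplies $x_i$, a root absorbs $\sum_i x_i$, and all other nodes conserve flow. Arcs have real costs and integer or infinite lower and upper bounds. Integer demands can be modeled by arcs to the root.

We will use one standard example. Take a family of sets, any two of which are nested or disjoint. Then $\sum_S\phi_S(x(S))$ is a network function whenever each $\phi_S$ is convex and piecewise linear with finitely many integer breakpoints. To see this, route the flow up the inclusion tree and represent each $\phi_S$ by parallel arcs.

An *instance* of (1) satisfies the following assumptions.

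**(A.1)** The numbers $n\ge2$, $K$ and $m$ are integers with $0<m<nK$, and $\|c\|_\infty\le1$.

**(A.2)** Each $Q(\cdot,\omega)$ is a network function, and $Q(x,\cdot)$ is integrable.

**(A.3)** $|Q(x,\omega)-Q(y,\omega)|\le\|x-y\|_1$ for all $x,y,\omega$.

An *integer algorithm* knows $X$ and $c$. At each of $N$ iterations it chooses $v\in X\cap\mathbb Z^n$, using its history and its own randomness. A fresh independent scenario $\omega$ is drawn, and the algorithm receives an answer. Finally it returns any $\hat x\in X$. We distinguish three answers.

- The *dual answer* is $Q(v,\omega)$ together with the whole subdifferential $\partial Q(v,\omega)$.
- The *separable answer* consists of the $n$ functions $t\mapsto Q(v+te_i,\omega)$, $t\in\mathbb R$.
- The *right-slope answer* is $Q(v,\omega)$ together with its $n$ right partial derivatives.

Each of the first two determines the third. Optimal node potentials are closed under componentwise maximum, so the right derivatives form a subgradient. Thus SHLA, run with this subgradient and with integer solutions of its subproblems, is an integer algorithm for all three answers.

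We recall the standard estimate for projected subgradient steps [16]. Suppose that $x^{t+1}=\mathrm{Proj}_X(x^t-\alpha g^t)$, with $\|g^t\|_2\le\Gamma$ and $\alpha=K\sqrt n/(\Gamma\sqrt N)$. Then

$$\frac1N\sum_{t=1}^N(g^t)^T(x^t-x)\le\frac{K\sqrt n\,\Gamma}{\sqrt N}\qquad\text{for all }x\in X.\tag{2}$$

With fractional solves we can take $\Gamma=2\sqrt n$, and the average iterate satisfies

$$E\,\Delta(\bar x)\le 2Kn/\sqrt N.\tag{3}$$

### 2.2 Convergence analysis with dual information

**Theorem 1.**

*(a) Let $n\ge4$ be even, $K=1$ and $m=n/2$. For every $N$ and every integer algorithm with dual answers, some instance with finitely many scenarios has*

$$E\,\Delta(\hat x)\ge\frac1{72}\min\Big\{1,\ \frac{2^{n/4}}{n^{5/4}\sqrt N}\Big\}.$$

*If $16$ divides $n$ and $N\le e^{n/64}/\sqrt{2n}$, some such instance has $E\,\Delta(\hat x)\ge n/1152$.*

*(b) There is an integer algorithm with dual answers that satisfies $E\,\Delta(\hat x)\le4^nnK/\sqrt N$ on every instance.*

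*(c) Suppose instead that the algorithm names a direction $d$ along with $v$, and receives just one maximizer of $g^Td$ over $g\in\partial Q(v,\omega)$. Then (b) holds with $4^nn$ replaced by a constant depending only on $n$.*

The proof uses Brion's formula and three lemmas. Lemma 1 describes a network function near an integer point. Lemma 2 recovers its gradient at fractional points from these local descriptions. Lemma 3 constructs two instances that integer solves rarely distinguish.

Write $T_vC$ for the tangent cone of a polytope $C$ at $v$, with its apex at the origin. A *dissection* of a cone is a finite family of full-dimensional simplicial cones that have disjoint interiors and whose union is the cone.

**Brion's formula** ([11]; see also [17]). *Let $C$ be a full-dimensional polytope in a Euclidean space, and dissect $T_vC$ at each vertex $v$. Let $u_{\sigma,l}$ be the generators of a cone $\sigma$, and let $\det\sigma$ be their determinant. For every complex vector $\beta$ for which no denominator vanishes,*

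$$\int_Ce^{-\beta^Ty}\,dy=\sum_v\sum_\sigma e^{-\beta^Tv}\frac{|\det\sigma|}{\prod_l\beta^Tu_{\sigma,l}}.\tag{4}$$

Let $W=\{d:\sum_id_i=0\}$. Volumes, interiors and gradients are taken relative to $W$ or its translates. The set $X$ is covered by the *cells*

$$P=X\cap(z+[0,1]^n),\qquad z\in\{0,\dots,K-1\}^n,\qquad k=m-\sum_iz_i\in\{1,\dots,n-1\}.$$

The integer points of $P$ are its $\binom nk$ vertices, and we denote their set by $V(P)$.

A network function $f$ is convex and polyhedral. It therefore divides $P$ into full-dimensional polytopes $C$, its *pieces*, on which it is affine with distinct gradients $p_C\in W$. For $v\in V(P)$, call a dissection $\mathcal T_v$ of $T_vP$ *adapted* if the directional derivative

$$f'(v;d)=\max_{g\in\partial f(v)}g^Td$$

is linear on each $\sigma\in\mathcal T_v$. Let $p_\sigma\in W$ be its gradient there. The set $\partial f(v)$ determines whether a dissection is adapted, and it determines the vectors $p_\sigma$.

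**Lemma 1.** *Every piece has its vertices in $V(P)$. Each $v\in V(P)$ has an adapted dissection with $\binom{n-2}{k-1}$ cones, all generated by vectors of the form $e_j-e_i$.*

**Proof.** The structure of the pieces is standard [6], and we include the argument. We have $C=\arg\min_{x\in P}(f(x)-p_C^Tx)$. Add a source of supply $m$ to the network, and join it to port $i$ by an arc with bounds $[z_i,z_i+1]$ and cost $-(p_C)_i$. The optimal flows form a face of the flow polyhedron, and $C$ is the projection of this face onto the new arcs. The face is itself a flow polyhedron with integer bounds. Minimizing over it a linear function that exposes a vertex of $C$ shows that this vertex is integer.

Let $v\in V(P)\cap C$ and $y\in C$, and choose flows in the face that project to them. Decompose the difference of these flows into simple cycles that agree with it in sign. Each cycle is a feasible direction in the face at the flow over $v$. It visits the source at most once, so it projects to $0$ or to some $e_j-e_i$. Hence $T_vC$ is generated by such vectors. Since $C\subseteq P$, they satisfy $i\in I$ and $j\notin I$, where $I=\{i:v_i=z_i+1\}$.

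Dissecting each $T_vC$ by its generators gives an adapted dissection of $T_vP$. The section of $T_vP$ by the hyperplane $d(I)=-1$ is a product of simplices of dimensions $k-1$ and $n-k-1$, with vertices $e_j-e_i$. Every full-dimensional simplex on these vertices occupies the fraction $1/\binom{n-2}{k-1}$ of its volume [18, Section 6.2]. This gives the count. □

Fix $\xi\in W$ orthogonal to none of the generators in use. For the dissections of Lemma 1, any $\xi$ with distinct coordinates works for all $f$. For a cone $\sigma$ with generators $u_l$, and for $d=\sum_l\lambda_lu_l$, define

$$w_\sigma(d)=\begin{cases}\prod_l\operatorname{sign}(\xi^Tu_l)&\text{if }\lambda_l\,\xi^Tu_l>0\text{ for every }l,\\0&\text{otherwise.}\end{cases}$$

**Lemma 2.** *For any adapted dissections $\mathcal T_v$, and for almost every $y\in P$,*

$$\nabla f(y)=\sum_{v\in V(P)}\ \sum_{\sigma\in\mathcal T_v}w_\sigma(y-v)\,p_\sigma.\tag{5}$$

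**Proof.** The gradients $p_C$ are distinct. So each $\sigma\in\mathcal T_v$ lies in $T_vC$ for exactly one piece $C\ni v$, and $p_\sigma=p_C$. The cones assigned in this way to a piece $C$ dissect its tangent cones at all its vertices, by Lemma 1.

If $\operatorname{Re}\beta=\xi$, integration in the coordinates $\lambda_l$ gives the absolutely convergent integral

$$\int w_\sigma(y-v)e^{-\beta^Ty}\,dy=e^{-\beta^Tv}\frac{|\det\sigma|}{\prod_l\beta^Tu_{\sigma,l}}.$$

By (4), the integrable function

$$e^{-\xi^Ty}\Big(\mathbf 1_C(y)-\sum_{v\in V(P)\cap C}\ \sum_{\sigma\in\mathcal T_v,\ \sigma\subseteq T_vC}w_\sigma(y-v)\Big)$$

has zero Fourier transform, so it vanishes almost everywhere. Multiplying the resulting identity for $\mathbf 1_C$ by $p_C$ and summing over the pieces gives (5). □

Each inner sum in (5) involves a single integer point. We may therefore estimate the expectations of different inner sums from different scenarios.

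For the lower bound, let $K=1$ and $n=2m\ge4$. Let $M$ be a uniformly random perfect matching of the ports, and put

$$D_M(x)=\sum_{\{i,j\}\in M}(x_i+x_j-1)^+,\qquad\rho_\tau=\Pr(D_M(v)\le\tau).$$

By symmetry, $\rho_\tau$ is the same for all $v\in X\cap\mathbb Z^n$.

**Lemma 3.** *Let $\tau$ be an integer with $1\le\tau\le n/4$. For every $N$ there are two instances with finitely many scenarios such that every integer algorithm with dual answers satisfies, on at least one of them,*

$$E\,\Delta(\hat x)\ge\frac\tau{72}\min\{1,(N\rho_\tau)^{-1/2}\}.$$

**Proof.** Toss a coin independently of $M$. With probability $\theta$ let $Q=\max(D_M,\tau)$, and otherwise let $Q=D_M$.

Both are network functions. Feed each pair into its own node, and give that node a free arc to the root with bounds $(-\infty,1]$ and a free arc to a common hub with bounds $[0,\infty)$. Join the hub to the root by a free arc with bounds $[0,\tau]$ and a unit-cost arc with bounds $[0,\infty)$. The optimal cost is $(D_M-\tau)^+=\max(D_M,\tau)-\tau$, and the choice $\tau=0$ gives $D_M$. All slopes lie in $[0,1]$.

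Let $x^c=(\frac12,\dots,\frac12)$ and $y=x-x^c$. Define

$$\Phi(y)=E\sum_{\{i,j\}\in M}(y_i+y_j)^+,$$

which is convex and positively homogeneous. Let $y^0$ have $m$ entries $\tau/m$ and $m$ entries $-\tau/m$. Then $x^0=x^c+y^0\in X$, we have $D_M(x^0)\le\tau$ for every $M$, and

$$\Phi(y^0)=\frac{2\tau}m\cdot\frac{\binom m2}{2m-1}\ge\frac\tau3.$$

Choose $q\in\partial\Phi(y^0)\subseteq[0,1]^n$. By homogeneity, $q^Ty\le\Phi(y)$ for all $y$, with equality at $y^0$. Set $c=-q/2$. The objective satisfies

$$F_\theta(x)-F_\theta(x^c)=-\tfrac12q^Ty+(1-\theta)\Phi(y)+\theta E(D_M(x)-\tau)^+\ge(\tfrac12-\theta)\Phi(y),$$

with equality at $x^0$.

Take $\theta=\frac12\pm\gamma$ with $\gamma=\frac16\min\{1,(N\rho_\tau)^{-1/2}\}$, and let $\Delta_\pm$ be the two gaps. Comparison with $x^c$ gives $\Delta_-(x)\ge\gamma\Phi(y)$. Comparison with $x^0$ gives $\Delta_+(x)\ge\gamma\Phi(y^0)-\gamma\Phi(y)$. Hence

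$$\Delta_-(x)+\Delta_+(x)\ge\gamma\tau/3\qquad\text{for all }x\in X.\tag{6}$$

If $D_M(v)>\tau$, the two possible recourse functions agree near $v$. The dual answer is therefore determined by an observation that always reveals $M$, and reveals the coin only when $D_M(v)\le\tau$. By the chain rule, the Kullback–Leibler divergence between the two laws of $N$ adaptive observations is

$$N\rho_\tau\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le12N\rho_\tau\gamma^2\le\frac13.$$

By Pinsker's inequality, the two laws of $\hat x$ are within total variation distance $\frac12$. Integrating (6) against their common part gives $E_-\Delta_-(\hat x)+E_+\Delta_+(\hat x)\ge\gamma\tau/6$. One of the two terms is at least $\gamma\tau/12$. □

**Proof of Theorem 1.**

*Part (a).* To compute $\rho_\tau$, fix $M$ and draw $v$ uniformly from the $\binom{2m}m\ge4^m/(2\sqrt m)$ integer points. Then $D_M(v)$ is the number of full pairs, which equals the number of empty pairs. Therefore

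$$\rho_1=\frac{2^m+m(m-1)2^{m-2}}{\binom{2m}m}\le m^{5/2}2^{-m}.$$

Lemma 3 with $\tau=1$ gives the first bound. For the second, view $v$ as $n$ fair bits conditioned to sum to $m$. Hoeffding's inequality gives

$$\rho_{n/16}\le2\sqrt m\,\Pr\big(\mathrm{Bin}(m,\tfrac14)\le m/8\big)\le\sqrt{2n}\,e^{-n/64}.$$

Now apply Lemma 3 with $\tau=n/16$.

*Part (b).* Put $\Gamma=(4^{n-1}+1)\sqrt n$, take $\alpha$ as in (2), and choose any $x^1\in X$. For $t=1,\dots,N$, perform the following steps.

> **Step 1.** Draw $z^t$ uniformly from $X$ and set $y^t=x^t+(z^t-x^t)/\sqrt N$. Let $P$ be a cell containing $y^t$.
>
> **Step 2.** Draw $v$ uniformly from $V(P)$ and obtain the dual answer at $v$.
>
> **Step 3.** Take the first dissection $\mathcal T_v$, in a fixed order, that satisfies Lemma 1 for the sampled function. Set
> $$G^t=\binom nk\sum_{\sigma\in\mathcal T_v}w_\sigma(y^t-v)\,p_\sigma.$$
>
> **Step 4.** Set $x^{t+1}=\mathrm{Proj}_X\big(x^t-\alpha(c+G^t)\big)$.

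Return the average of the $y^t$. The points $x^t$ and $y^t$ are internal, and every second-stage problem is solved at an integer point.

By (A.3), $\|p_\sigma\|_2\le\sqrt n$. Since $\binom nk\binom{n-2}{k-1}\le4^{n-1}$, we get $\|c+G^t\|_2\le\Gamma$.

Given the past, $y^t$ has a density and is independent of the new scenario. By Lemma 2 and Fubini's theorem, the conditional mean of $c+G^t$ given the past and $y^t$ is almost surely

$$\bar g^t=c+E_\omega\nabla Q(y^t,\omega).$$

This is a subgradient of $F$ on $X$ at $y^t$, of norm at most $2\sqrt n$. Also $\|y^t-x^t\|_2\le K\sqrt{n/N}$. For an optimal $x^*$, it follows that

$$\Delta(y^t)\le(\bar g^t)^T(x^t-x^*)+2Kn/\sqrt N.$$

Take expectations, average over $t$, and apply (2) and convexity. This gives $E\,\Delta(\hat x)\le(4^{n-1}+3)Kn/\sqrt N$, which proves (b).

*Part (c).* The generators of a cone from Lemma 1 form a spanning tree on the ports. The coordinates of $d\in W$ in this basis therefore have the form $\pm d(S)$. Consequently, for every network function $f$, the derivative $f'(v;\cdot)$ is linear on each region cut from $T_vP$ by the hyperplanes $d(S)=0$, where $S$ ranges over the nonempty proper subsets of ports.

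Dissect these regions once and for all. The resulting $\mathcal T_v$ depends only on the set $I$ from Lemma 1, and is adapted to every network function. Choose $\xi$ orthogonal to none of the finitely many generators.

In Step 2, draw a pair $(v,\sigma)$ with $\sigma\in\mathcal T_v$ uniformly, and name a direction $d$ interior to $\sigma$. The returned $g$ satisfies $g^Td'\le p_\sigma^Td'$ for $d'\in\sigma$, with equality at $d$. So the projection of $g$ onto $W$ is $p_\sigma$. Let $G^t$ be $w_\sigma(y^t-v)p_\sigma$ times the number of pairs. It has the same conditional mean as before, and its norm is bounded in terms of $n$ alone. The argument of (b) applies. □

## 3. Application to algorithms using separable information

The separable answer gives the exact cost of changing any one coordinate by any amount. It includes both one-sided slopes and all finite differences along the axes. Even so, it does not identify the optimum.

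**Theorem 2.** *For $n=4$, $K=1$ and $m=2$ there are two instances, each with at most three scenarios, with the following property. For every $N$, every integer algorithm with separable answers has $E\,\Delta(\hat x)\ge1/12$ on one of them. No such algorithm has $\Delta(\hat x)\to0$ in probability on both. For $n\le3$, values alone suffice for $\Delta(\hat x)\to0$ almost surely on every instance.*

**Proof.** Both instances have $c^Tx=(x_1+x_2)/6$. Write $\Sigma=x_1+x_2+x_3+x_4$.

In instance I, choose one of the three pairings $\{1,j\},\{k,l\}$ uniformly, and let

$$Q(x)=\tfrac12\big(|x_1+x_j-1|+|x_k+x_l-1|+|\Sigma-2|\big).$$

In instance II, let

$$Q(x)=\begin{cases}1+\sum_i\operatorname{dist}(x_i,[0,1])&\text{with probability }1/3,\\|\Sigma-2|&\text{with probability }2/3.\end{cases}$$

These functions satisfy (A.2) and (A.3), by the example in Section 2.1.

Fix an integer $v\in X$. In instance I, its two occupied ports are paired with probability $1/3$, and then

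$$Q(v+te_i)=\tfrac12\big(1+|v_i+t|+|v_i+t-1|\big)=1+\operatorname{dist}(v_i+t,[0,1])$$

for all $i$ and $t$. Otherwise $Q(v+te_i)=|t|$ for all $i$ and $t$. These are exactly the two answers of instance II, with the same probabilities. Hence $\hat x$ has the same law in both instances.

Put $u_j=x_1+x_j-1$ for $j=2,3,4$. On $X$,

$$F_{\rm I}=\frac{1+u_2}6+\frac{|u_2|+|u_3|+|u_4|}3,\qquad F_{\rm II}=\frac{1+u_2}6+\frac13.$$

The minimizers are $(\frac12,\frac12,\frac12,\frac12)$ and $(0,0,1,1)$, respectively. Thus $\Delta_{\rm I}\ge|u_2|/6$ and $\Delta_{\rm II}=(1+u_2)/6$. Their sum is at least $1/6$ throughout $X$, which proves both negative statements.

For $n\le3$, every cell is a segment or a triangle, and by Lemma 1 it is its own only piece. So $F$ is affine on each cell and has an integer minimizer. Sample the finitely many integer points in turn and return the one with the smallest empirical objective. The strong law of large numbers completes the proof. □

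Suppose that SHLA has integer iterates and uses right or left derivatives as its subgradients. Then no choice of initial function, step sizes or averaging rule, made from $X$, $c$ and the observations, converges on both instances. By Theorem 1(c), control of the tie-breaking is enough to permit a different, convergent algorithm.

## 4. Lower bound for problems with a unique integer optimum

The preceding examples use fractional optima. If the optimum is integer, sampling every integer point eventually finds it, and one may hope that subgradients make this search efficient. For right-slope answers they do not.

**Theorem 3.** *Let $32$ divide $n$, and let $K=1$, $m=n/16$ and $c=0$. There is a family of instances, indexed by the sets $A$ of $m$ ports, with the following properties.*

*(a) The indicator vector $\mathbf 1_A$ is the unique minimizer over $X$, and $\Delta(x)\ge n^{-5}\|x-\mathbf 1_A\|_1$ on $X$.*

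*(b) For every integer algorithm with right-slope answers, and for uniformly random $A$,*

$$\Pr\big(\|\hat x-\mathbf 1_A\|_1\le m/2\big)\le(N+1)\,2^{-n/16}.$$

By (a), (3) and Markov's inequality, rounding the output of the projected subgradient method recovers $\mathbf 1_A$ with probability at least $2/3$ after $144n^{12}$ samples.

The proof uses two lemmas. Lemma 4 makes the mean answer independent of $A$ at most integer points. This is not enough, since individual scenarios could reveal $A$. Lemma 5 shows that suitable random linear costs make the whole law of the answer independent of $A$ at those points.

### 4.1 Problem generator

Let $s=m/2$, and let $B$ be the complement of $A$. Let $\ell_1,\dots,\ell_T$ be the affine functions

$$x_i+x_j-1\quad(i\in A,\ j\in B),\qquad x(A)-t\quad(1\le t<s),\qquad x(B)-t\quad(s<t\le m),$$

where $t$ is an integer. Define also

$$\ell_0(x)=s\,x(B)-m\Big(\sum_ix_i-m\Big)-\binom m2-\binom{s+1}2.$$

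Put $h_0=\ell_0$, $h_j=\ell_j^+$ for $j\ge1$, and $H=\sum_{j=0}^Th_j$. We identify an affine function with its $n+1$ coefficients. Then

$$T+1=15m^2+m\le n^2/16,\qquad\sum_{j=0}^T\|\ell_j\|_\infty\le17m^2\le n^2.\tag{7}$$

Draw independently an index $J$ uniform on $\{0,\dots,T\}$, numbers $U_0,\dots,U_T$ uniform on $[0,1]$, and an affine function $\zeta$ uniform on $[-(n+1)n^2,(n+1)n^2]^{n+1}$. Set

$$\eta_j=\zeta+\sum_{l\ne j}U_l\,\ell_l.$$

Let $L=(n+2)n^2$, let $\mu$ be the uniform law on $[-L,L]^{n+1}$, and let $\lambda$ be the law of $\eta_J$. By (7), $\lambda$ is supported in this box. Its density is at most $(1+\frac1{n+1})^{n+1}<3$ times that of $\mu$. Hence

$$\mu=\tfrac13\lambda+\tfrac23\nu\tag{8}$$

for a probability measure $\nu$.

With probability $1/3$ let $f=h_J+\eta_J$. Otherwise let $f$ be an affine function drawn from $\nu$. The recourse function is

$$Q(x,\omega)=L^{-1}f(x\wedge\mathbf 1)+\sum_i(x_i-1)^+,\tag{9}$$

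where $x\wedge\mathbf 1$ has coordinates $\min(x_i,1)$.

By the example in Section 2.1 and by (7), $f/L$ is a network function with slopes in $[-1,1]$. To obtain (9), give each port a free arc with bounds $(-\infty,1]$ into this network, and a unit-cost overflow arc to the root with bounds $[0,\infty)$. It is optimal to send $\min(x_i,1)$ along the first arc. Thus (A.2) and (A.3) hold.

### 4.2 Analysis of convergence performance

Call an integer point $v\in X$ *typical* if $v(A)<s$. Let $\epsilon_0=1$. For $j\ge1$, let $\epsilon_j=1$ if $\ell_j(v)\ge0$, and $\epsilon_j=0$ otherwise. Let $\pi_v$ be the linear map that sends an affine function to its value at $v$ and its slopes at the ports with $v_i=0$.

**Lemma 4.** *For $x\in X$, we have $H(x)-H(\mathbf 1_A)\ge\frac12\|x-\mathbf 1_A\|_1$. For typical $v$, we have $\pi_v\big(\sum_j\epsilon_j\ell_j\big)=0$.*

**Proof.** The terms $(x_i+x_j-1)^+$ are nonnegative and vanish at $\mathbf 1_A$. On $X$, the remaining terms sum to a function of $x(A)$ whose slopes are at most $(s-1)-s=-1$. So $H(x)-H(\mathbf 1_A)\ge m-x(A)=\frac12\|x-\mathbf 1_A\|_1$.

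Now let $a=v(A)<s$ and $b=m-a>s$. The value of $\sum_j\epsilon_j\ell_j$ at $v$ is

$$ab+\binom a2+\binom{b-s}2+sb-\binom m2-\binom{s+1}2.$$

This is zero, because $\binom{b-s}2+sb=\binom b2+\binom{s+1}2$ and $ab+\binom a2+\binom b2=\binom m2$. At an empty port of $A$ the slope is $b+a-m=0$. At an empty port of $B$ it is $a+(b-s)+(s-m)=0$. □

**Lemma 5.** *At a typical $v$, the right-slope answer has the same law as it would have if $f$ in (9) were an affine function drawn from $\mu$.*

**Proof.** The right derivative at an occupied port is always $1$. The rest of the answer consists of $f(v)/L$ and the right derivatives of $f/L$ at the empty ports. For $j\ge1$ the slopes of $\ell_j$ are nonnegative. So when $f=h_j+\eta_j$, the rest of the answer is $L^{-1}\pi_v(\eta_j+\epsilon_j\ell_j)$.

By (8), it suffices to show that $\pi_v(\eta_J+\epsilon_J\ell_J)$ and $\pi_v\eta_J$ have the same law. Let $\varphi$ be smooth with compact support. The affine function $Z=\eta_j+U_j\ell_j$ does not depend on $j$, and $U_j$ is independent of $\eta_j$. The fundamental theorem of calculus gives

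$$E\,\varphi(\pi_v(\eta_j+\ell_j))-E\,\varphi(\pi_v\eta_j)=E[\nabla\varphi(\pi_vZ)]^T\,\pi_v\ell_j.$$

Multiplying by $\epsilon_j$ and averaging over $j$, we obtain

$$E\,\varphi(\pi_v(\eta_J+\epsilon_J\ell_J))-E\,\varphi(\pi_v\eta_J)=\frac1{T+1}E[\nabla\varphi(\pi_vZ)]^T\,\pi_v\Big(\sum_j\epsilon_j\ell_j\Big).$$

The right side vanishes by Lemma 4. □

**Proof of Theorem 3.** Since $\mu$ has mean zero, (8) gives $F=H/(3(T+1)L)$ on $X$. By (7), $6(T+1)L\le n^5$. Lemma 4 now gives (a).

For (b), let $v^1,\dots,v^N$ be the queries, and let $v^{N+1}$ be an integer point of $X$ nearest to $\hat x$ in the 1-norm, with ties broken in a fixed order. If $\|\hat x-\mathbf 1_A\|_1\le m/2$, then $\|v^{N+1}-\mathbf 1_A\|_1\le m$, so $v^{N+1}(A)\ge s$. It is therefore enough to bound the probability that one of these $N+1$ points is not typical.

Consider a reference run in which every $f$ is drawn from $\mu$. By Lemma 5, the true run and the reference run can be coupled to agree until a point that is not typical has been chosen. The probability in question is thus the same in both. In the reference run, the chosen points are independent of $A$. For each fixed integer $v\in X$,

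$$\Pr(v(A)\ge s)\le\binom ms\Big(\frac mn\Big)^s\le2^m16^{-s}=2^{-n/16}.$$

A union bound over the $N+1$ points proves (b). □

## 5. Conclusion

For network recourse, fractional second-stage solves can be dropped without losing convergence, provided that the algorithm sees all optimal duals or controls the choice among them. The worst-case number of samples then becomes exponential in the number of ports. With separable information alone, convergence can be lost altogether. A polynomial guarantee for all instances of (1) must therefore use something outside our model, such as fractional or infeasible trial points, repeated solves of one scenario, or the scenario data themselves.

Two questions remain open. Theorem 1 places the base of the exponential between $\sqrt2$ and $16$, and we have not determined it. Theorem 3 is proved for right-slope answers only, and we do not know whether it extends to dual or separable answers.
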